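# An Exact Condition on Decreasing Step Sizes for the Mean Extragradient Method with Stationary Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean extragradient method of Buakird, Nimana and Petrot needs a step size below the reciprocal of the Lipschitz constant. Prescribed step sizes $\tau_k\to0$ remove this requirement, and we ask how fast they may decrease. Suppose that the averaging matrix gives weight $f_\ell$ to the iterate of age $\ell$, where the weights are nonincreasing and have finite mean, and that the step sizes are nonincreasing. We prove that the method converges weakly for all solvable monotone Lipschitz variational inequalities in Hilbert spaces if and only if $\sum_k\sum_\ell f_\ell\min\{1,\ell^2\tau_k^2\}=\infty$. For geometric weights this is the Brézis–Lions condition $\sum_k\tau_k^2=\infty$. Heavy-tailed weights relax it to $\sum_k\tau_k^p=\infty$ for any chosen $p\in(1,2)$. We also show that every vanishing nonsummable step sequence works with some M-concentrating matrix, but that no averaging matrix works with all such sequences.

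**Keywords:** averaging matrix; extragradient method; diminishing step sizes; lower bound; weak convergence

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous. We consider the problem of finding $x^*\in C$ with

$$\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in C. \tag{1}$$

Its solution set $\mathrm{VIP}(F,C)$ is always assumed to be nonempty. Korpelevich's extragradient method [1] solves (1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] replaced the second one by a projection onto a half-space.

Buakird, Nimana and Petrot [3] combined the latter method with Mann's mean value iteration [4]. Each of their steps starts from a convex combination $\bar x_k=\sum_{j\le k}\alpha_{k,j}x_j$ of the past iterates. They proved weak convergence for a constant step size $\tau<1/L$ and a matrix that is M-concentrating, a notion due to Combettes and Pennanen [5] (see also [6]). They closed with two questions. Can variable step sizes make knowledge of $L$ unnecessary? Which further M-concentrating matrices are available?

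One can avoid $L$ by estimating it during the run [7,8]. One can also prescribe step sizes $\tau_k\to0$ in advance, and this is the choice we study. For strongly pseudomonotone problems, extragradient-type methods then need only $\sum_k\tau_k=\infty$ [9]. Merely monotone problems need more. Brézis and Lions [10] proved weak convergence of the proximal point algorithm under

$$\sum_{k}\tau_k^2=\infty, \tag{2}$$

and a plane rotation shows that (2) is sharp. Under $\sum_k\tau_k=\infty$ alone, the classical results give convergence of ergodic averages that are not fed back into the iteration; see the survey [11]. When averages are fed back, Epperlein and Wirth [12] recently determined the stability regions of linear maps for uniform windows of fixed length. To our knowledge, the effect of Mann's averaging on the threshold (2) has not been determined.

In this work, we show that the two questions of [3] are linked. Let the iterate of age $\ell$ have weight $f_\ell$, where $f_1\ge f_2\ge\cdots$ and $\sum_\ell\ell f_\ell<\infty$. For nonincreasing step sizes $\tau_k\to0$, Theorem 1 states that the method converges weakly on every problem (1) exactly when

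$$\sum_{k=1}^\infty\sum_{\ell=1}^\infty f_\ell\min\{1,\ell^2\tau_k^2\}=\infty. \tag{3}$$

The geometric weights used in [3] therefore give no improvement on (2), while heavy tails do. For instance, $\tau_k=k^{-a}$ with $1/2<a<1$ works if and only if $\sum_\ell\ell^{1/a}f_\ell=\infty$. Theorems 2 and 3 describe what arbitrary matrices can achieve. All three theorems also hold for the proximal point algorithm with averaging.

Lemma 1 is the usual estimate for hybrid proximal extragradient steps [13]. Lemma 5 adapts Kobayashi's comparison between resolvent steps and a continuous trajectory [14] to iterations with memory. Random walks, which appear in the proof of Theorem 3, were used for Mann-type iterations in [15].

## 2. Preliminaries

We refer to [16] for the following facts. The operator $A:=F+N_C$, where $N_C$ is the normal cone, is maximally monotone, and $A^{-1}(0)=\mathrm{VIP}(F,C)$. Put

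$$J_\tau:=(\mathrm{Id}+\tau A)^{-1},\qquad R(x):=\|x-J_1x\|.$$

Both $J_\tau$ and the residual $R$ are $1$-Lipschitz. If $(p,v)\in\mathrm{Gr}(A)$, then $p=J_\tau(p+\tau v)$, and hence $R(p)\le\|v\|$. Opial's lemma and the demiclosedness principle give the next statement.

**Proposition 1.** *If $R(x_k)\to0$ and $\lim_k\|x_k-u\|$ exists for every $u\in A^{-1}(0)$, then $x_k$ converges weakly to a point of $A^{-1}(0)$.*

We also use the existence theorem for monotone evolution equations [17, Theorem 3.1].

**Proposition 2.** *Let $(p,v)\in\mathrm{Gr}(A)$. There is a $\|v\|$-Lipschitz curve $q:[0,\infty)\to\mathcal H$ with $q(0)=p$ and $-q'(t)\in A(q(t))$ for almost every $t$. It satisfies $\|q(t)-u\|\le\|p-u\|$ for all $t\ge0$ and $u\in A^{-1}(0)$.*

In particular, $R(q(t))\le\|v\|$ for almost every $t$, and thus for every $t$.

A nonnegative lower triangular matrix $[\alpha_{k,j}]_{k,j\ge1}$ is *averaging* if its rows sum to one and each column tends to zero. For any sequence, we write $\bar\varphi_k:=\sum_{j\le k}\alpha_{k,j}\varphi_j$. If $\varphi_k$ converges, then $\bar\varphi_k$ has the same limit. The matrix is *M-concentrating* if every nonnegative sequence satisfying

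$$\varphi_{k+1}\le\bar\varphi_k+\varepsilon_k,\qquad \varepsilon_k\ge0,\quad \sum_k\varepsilon_k<\infty, \tag{4}$$

converges. Finally, for every $p\in\mathcal H$,

$$\sum_j\alpha_{k,j}\|x_j-p\|^2=\|\bar x_k-p\|^2+\sum_j\alpha_{k,j}\|x_j-\bar x_k\|^2. \tag{5}$$

## 3. Mean Extragradient Algorithm with Vanishing Step Sizes

The following algorithm is that of [3], with variable step sizes and without the stopping test.

> **Algorithm 1: Mann-MEM with vanishing step sizes.**
>
> **Initialization:** Choose $x_1\in\mathcal H$, an averaging matrix, and positive numbers $\tau_k\to0$.
>
> **Step 1:** Compute $\bar x_k=\sum_{j\le k}\alpha_{k,j}x_j$ and $y_k=P_C(\bar x_k-\tau_kF(\bar x_k))$.
>
> **Step 2:** With $T_k=\{w:\langle\bar x_k-\tau_kF(\bar x_k)-y_k,w-y_k\rangle\le0\}$, compute
> $$x_{k+1}=P_{T_k}(\bar x_k-\tau_kF(y_k)).$$
> Increase $k$ and return to Step 1.

We call the step sizes *admissible* for the matrix if $\bar x_k$ converges weakly to a solution for every problem (1), in every Hilbert space, for every $L$ and every $x_1$.

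**Remark 1.** All our counterexamples use the *rotation problem*

$$\mathcal H=C=\mathbb C\cong\mathbb R^2,\qquad F(x)=\mathrm i\omega x,\qquad x_1=1,$$

where $\omega>0$. Its only solution is $0$. Here $x_{k+1}=\lambda(\omega\tau_k)\bar x_k$ with $\lambda(s):=1-\mathrm is-s^2$. For $0\le s\le1$,

$$|\lambda(s)|\le1,\qquad|\lambda(s)-e^{-\mathrm is}|\le2s^2,\qquad|\lambda'(s)|\le3. \tag{6}$$

Write $d_k:=x_{k+1}-\bar x_k$. The first lemma applies to all sufficiently large $k$.

**Lemma 1.** *Suppose that $\tau_kL\le1/2$. Then*

$$\|\bar x_k-y_k\|\le2\|d_k\|,\qquad\|x_{k+1}-J_{\tau_k}\bar x_k\|\le4L\tau_k\|d_k\|, \tag{7}$$

*and, for every $(p,v)\in\mathrm{Gr}(A)$,*

$$\|x_{k+1}-p\|^2\le\|\bar x_k-p\|^2-\tfrac13\|d_k\|^2-2\tau_k\langle v,y_k-p\rangle. \tag{8}$$

**Proof.** Let $w=\bar x_k-\tau_kF(\bar x_k)$. Since $P_{T_k}w=y_k$, we have

$$\|x_{k+1}-y_k\|\le\tau_kL\|\bar x_k-y_k\|.$$

Hence $\frac12\|\bar x_k-y_k\|\le\|d_k\|\le\frac32\|\bar x_k-y_k\|$.

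Projection onto $T_k$ subtracts a nonnegative multiple of $w-y_k\in N_C(y_k)$. Therefore $-d_k/\tau_k\in A(y_k)$, that is, $y_k=J_{\tau_k}(\bar x_k+y_k-x_{k+1})$. This gives $\|y_k-J_{\tau_k}\bar x_k\|\le\|y_k-x_{k+1}\|$, and (7) follows. For (8), use the identity

$$\|x_{k+1}-p\|^2-\|\bar x_k-p\|^2=\|x_{k+1}-y_k\|^2-\|\bar x_k-y_k\|^2+2\langle d_k,y_k-p\rangle,$$

the preceding bounds, and the monotonicity of $A$. $\square$

For a solution $u$ and $\varphi_j=\|x_j-u\|^2$, relations (5) and (8) give, for large $k$,

$$\varphi_{k+1}\le\bar\varphi_k-\tfrac13\|d_k\|^2-\sum_j\alpha_{k,j}\|x_j-\bar x_k\|^2\le\bar\varphi_k-\tfrac13\sum_j\alpha_{k,j}\|x_{k+1}-x_j\|^2. \tag{9}$$

We now introduce the matrices studied in this section. Let $f_1\ge f_2\ge\cdots\ge0$ with $\sum_\ell f_\ell=1$. The associated *stationary matrix* is

$$\alpha_{k,1}=\sum_{\ell\ge k}f_\ell,\qquad\alpha_{k,j}=f_{k+1-j}\quad(2\le j\le k). \tag{10}$$

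The choice $f_1=1$ gives the identity matrix, and $f_\ell=\alpha(1-\alpha)^{\ell-1}$ gives Example 1 of [3].

Any sequence to be averaged is extended by $\varphi_j=\varphi_1$ for $j\le0$, so that $\bar\varphi_k=\sum_\ell f_\ell\varphi_{k+1-\ell}$. Put

$$Q_i:=\sum_{\ell>i}f_\ell,\qquad\mu:=\sum_\ell\ell f_\ell=\sum_{i\ge0}Q_i.$$

If $\mu<\infty$, then $\hat\varphi_k:=\sum_{i\ge0}Q_i\varphi_{k-i}$ satisfies

$$\hat\varphi_{k+1}-\hat\varphi_k=\varphi_{k+1}-\bar\varphi_k. \tag{11}$$

**Proposition 3.** *The matrix (10) is M-concentrating if and only if $\mu<\infty$.*

**Proof.** Let $g_0=1$ and $g_n=\sum_{\ell=1}^nf_\ell g_{n-\ell}\in[0,1]$. Since $f_1>0$, the renewal theorem [18] gives $g_n\to1/\mu$, with $1/\infty=0$. If $r_k=\varphi_{k+1}-\bar\varphi_k$, then

$$\varphi_{k+1}=\varphi_1+\sum_{j=1}^kg_{k-j}r_j.$$

Suppose that $\mu<\infty$ and that (4) holds. By (11), the partial sums of $\sum r_k$ are bounded below. As $r_k\le\varepsilon_k$, we get $\sum|r_k|<\infty$. Dominated convergence shows that $\varphi_k$ converges.

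If $\mu=\infty$, choose $j_1<j_2<\cdots$ such that $\sum_{l\le n}g_{k-j_l}\le1/2$ whenever $k\ge j_{n+1}-1$. The sequence $\varphi_{k+1}=2-\sum_{j_l\le k}g_{k-j_l}$ is nonnegative and satisfies (4) with $\varepsilon_k=0$. It is at most $1$ for $k=j_n$ and at least $3/2$ for $k=j_n-1$. $\square$

**For the rest of this section, the matrix is (10), $\mu<\infty$, and the step sizes are nonincreasing.** Define

$$\psi(s):=\sum_\ell f_\ell\min\{1,\ell^2s^2\},\qquad\beta(s):=\sum_\ell\ell f_\ell\min\{1,\ell s\}.$$

Both functions are nondecreasing and tend to zero as $s\downarrow0$, and $\psi(s)\ge s^2$ on $[0,1]$. Condition (3) reads $\sum_k\psi(\tau_k)=\infty$. We will also use

$$\sum_{n\ge0}2^n\psi(2^{-n})=\sum_\ell f_\ell\sum_{n\ge0}\min\{2^n,\ell^22^{-n}\}\le4\mu. \tag{12}$$

The next lemma assigns a time $\theta_k$ to each iterate. It is used in both directions of Theorem 1.

**Lemma 2.** *Let $1\ge s_N\ge\cdots\ge s_K>0$. There are numbers $\theta_k\ge0$, vanishing for $k\le N$, and numbers $h_{k,\ell}\in[0,\theta_{k+1}]$ and $e_k\ge s_k^2$, for $N\le k\le K$ and $\ell\ge1$, with the following properties.*

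*(a) The set $E_k:=\{\ell:\theta_{k+1-\ell}\ne\theta_{k+1}-h_{k,\ell}\}$ satisfies $\sum_{\ell\in E_k}f_\ell\le e_k$.*

*(b) If $\chi:\mathbb R\to\mathbb C$ is of class $C^2$ with $|\chi'|,|\chi''|\le1$, then*

$$\Big|\sum_\ell f_\ell\chi(t+h_{k,\ell})-\chi(t+s_k)\Big|\le e_k\quad\text{for all }t.$$

*(c) $\sum_{k=N}^Ke_k\le3f_1^{-2}\big(\Psi+\beta(s_N)\big)$, where $\Psi:=\sum_{k=N}^K\psi(s_k)$.*

**Proof.** Set $s_j=0$ outside $[N,K]$. For $s\in[0,1]$, let $\nu(s)=\sum_{\ell:\,\ell s\le1}\ell f_\ell\ge f_1$. Define

$$c_j=\frac{s_j}{\nu(s_j)},\qquad c_{j,\ell}=c_j\mathbf 1_{\{\ell s_j\le1\}},\qquad\theta_k=\sum_{j<k}c_j,\qquad h_{k,\ell}=\sum_{j=k+1-\ell}^kc_{j,\ell},$$

and

$$e_k=\Big|\sum_\ell f_\ell h_{k,\ell}-s_k\Big|+\sum_\ell f_\ell h_{k,\ell}^2+s_k^2+\sum_{\ell\in E_k}f_\ell.$$

Then (a) is immediate, and (b) follows from Taylor's formula at $t$. For (c), we sum each of the four terms of $e_k$ over $k$.

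By construction, $s_k=\sum_\ell f_\ell\,\ell c_{k,\ell}$. The function $s/\nu(s)$ is nondecreasing. Thus the sequence $j\mapsto c_{j,\ell}$ starts at zero, jumps up at most once, and then decreases to zero. Its total variation is at most $2f_1^{-1}\min\{s_N,1/\ell\}$. Consequently,

$$\sum_k|h_{k,\ell}-\ell c_{k,\ell}|\le\sum_{i=0}^{\ell-1}\sum_k|c_{k-i,\ell}-c_{k,\ell}|\le f_1^{-1}\ell\min\{1,\ell s_N\}.$$

So the first term contributes at most $f_1^{-1}\beta(s_N)$.

By the Cauchy–Schwarz inequality,

$$\sum_kh_{k,\ell}^2\le\ell^2\sum_jc_{j,\ell}^2\le f_1^{-2}\sum_j\min\{1,\ell^2s_j^2\}.$$

So the second term contributes at most $f_1^{-2}\Psi$. The third contributes at most $\Psi$.

Finally, $\ell\in E_k$ only if $[k+1-\ell,k]$ meets the integer interval $\{j:\ell s_j>1\}$, which is empty unless $\ell s_N>1$. For fixed $\ell$, the number of such $k$ is at most $\sum_j\min\{1,\ell^2s_j^2\}+\ell\min\{1,\ell s_N\}$. So the fourth term contributes at most $\Psi+\beta(s_N)$. $\square$

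This gives the lower bound.

**Proposition 4.** *Suppose that $\omega\tau_1\le1$ and*

$$\sum_{k=1}^K\psi(\omega\tau_k)+\beta(\omega\tau_1)\le f_1^2/30.$$

*Then the iterates for the rotation problem satisfy $|\bar x_k|\ge1/2$ for all $k\le K$.*

**Proof.** Apply Lemma 2 with $N=1$ and $s_k=\omega\tau_k$, and put $w_k=\exp(-\mathrm i\theta_k)$. Parts (a) and (b), with $\chi(t)=\exp(\mathrm it)$, give

$$|\bar w_k-\exp(\mathrm is_k)w_{k+1}|\le3e_k.$$

By (6), $|\lambda(s_k)\bar w_k-w_{k+1}|\le5e_k$, and hence

$$|x_{k+1}-w_{k+1}|\le\max_{j\le k}|x_j-w_j|+5e_k.$$

Since $x_1=w_1$, part (c) yields $|x_{k+1}-w_{k+1}|\le1/2$ for $k\le K$. Thus $|\bar x_k|\ge|x_{k+1}|\ge1/2$. $\square$

For the converse, fix any problem (1) and any run of Algorithm 1. We will locate indices at which the residual is small, and then show that it stays small between them.

**Lemma 3.** *The sequence $\{x_k\}$ is bounded, and $\lim_k\|x_k-u\|$ exists for every solution $u$. Moreover, with*

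$$\mathcal E_i:=\sum_\ell f_\ell\|x_{i+\ell}-x_i\|^2,\qquad\kappa_k:=\sum_{i\ge0}Q_i\|x_{k-i}-x_k\|,$$

*we have $\sum_{i\ge1}\mathcal E_i<\infty$ and $\sum_k\|d_k\|^2<\infty$. The quantities $\kappa_k$, $\|\bar x_k-x_k\|$ and $\|y_k-x_k\|$ tend to zero.*

**Proof.** Let $\varphi_k=\|x_k-u\|^2$. Boundedness follows from (9) by induction. By (9) and (11), the nonnegative sequence $\hat\varphi_k$ is eventually nonincreasing, and

$$\sum_k\sum_\ell f_\ell\|x_{k+1}-x_{k+1-\ell}\|^2<\infty.$$

This double series dominates both $\sum\mathcal E_i$ and $\sum\|d_k\|^2$. Since $f_1>0$, it also gives $x_{k+1}-x_k\to0$. Dominated convergence yields $\kappa_k\to0$, and the other two limits follow from $d_k\to0$ and (7). Finally, $\hat\varphi_k-\mu\varphi_k=O(\kappa_k)$, so $\varphi_k$ converges. $\square$

Fix a solution $u$ and put $D:=2\sup_k\|x_k-u\|$. A *block* is a set $B$ of $m$ consecutive positive integers, where $m\ge4$ is a power of two and

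$$\frac1{2m}<\tau_j\le\frac1m\quad\text{for all }j\in B.$$

Its mean square oscillation is $V(B):=m^{-2}\sum_{i,j\in B}\|x_i-x_j\|^2$.

**Lemma 4.** *Let $B$ be a block of length $m$. Then*

$$m\,\psi(1/m)\,V(B)\le68\sum_{i\in B}\mathcal E_i, \tag{13}$$

$$\min_{j\in B}R(x_j)^2\le20\mu D\sqrt{V(B)}+o(1)\qquad\text{as }\min B\to\infty. \tag{14}$$

**Proof.** Write $V=V(B)$. We treat the ages $\ell\ge m$ and $\ell<m$ in (13) separately.

For $\ell\ge m$, put $n=\min B+\ell$. For every $i\in B$, we have $1\le n-i\le\ell$, so $f_\ell\le f_{n-i}$. Multiply the inequality $\|x_i-x_j\|^2\le2\|x_n-x_i\|^2+2\|x_n-x_j\|^2$ by $f_\ell$, sum over $\ell\ge m$, and average over $i,j\in B$. This gives

$$mV\sum_{\ell\ge m}f_\ell\le4\sum_{i\in B}\mathcal E_i. \tag{15}$$

Next, let $\Delta_\ell=\sum_{i,\,i+\ell\in B}\|x_{i+\ell}-x_i\|^2$, and fix an integer $r$ with $1\le r<m$. Let $s$ be the largest power of two with $2s-1\le r$, so that $r/4<s\le m/2$. Split $B$ into $m/s$ consecutive cells of length $s$. Indices in equal or adjacent cells differ by at most $r$.

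Choose one index uniformly and independently from each cell, and apply the Cauchy–Schwarz inequality along the resulting chain. It shows that the mean of $\|x_i-x_j\|^2$ over any two distinct cells is at most $(m/s)s^{-2}\sum_{\ell\le r}\Delta_\ell$. The same bound holds within one cell, because $m/s\ge2$. Hence $V\le64mr^{-3}\sum_{\ell\le r}\Delta_\ell$, which implies

$$\sum_{\ell\le r}\Big(64\Delta_\ell-\frac{\ell^2V}m\Big)\ge0\qquad(1\le r<m).$$

Since the weights are nonincreasing, summation by parts gives

$$\frac Vm\sum_{\ell<m}\ell^2f_\ell\le64\sum_{\ell<m}f_\ell\Delta_\ell\le64\sum_{i\in B}\mathcal E_i.$$

Adding (15) proves (13).

For (14), choose $N\in B$ with $m^{-1}\sum_{i\in B}\|x_i-x_N\|^2\le V$. There are indices $a$ in the first quarter of $B$ and $b$ in the last quarter such that $x_a$ and $x_b$ lie within $2\sqrt V$ of $x_N$. Note that $\sum_{k=a}^{b-1}\tau_k\ge1/4$.

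Put $p=J_1x_N$, $v=x_N-p\in A(p)$ and $\varphi_j=\|x_j-p\|^2$. Since $\|x_j-p\|\le D$ for all $j$, we have

$$|\varphi_i-\varphi_j|\le2D\|x_i-x_j\|,\qquad\langle v,y_k-p\rangle\ge\|v\|^2-D\|y_k-x_N\|.$$

Summing (8) over $a\le k<b$ and using (5) and (11), we obtain

$$\begin{aligned}\tfrac12\|v\|^2&\le\hat\varphi_a-\hat\varphi_b+\frac{2D}m\sum_{k\in B}\|y_k-x_N\|\\&\le2D(\kappa_a+\kappa_b)+(8\mu+2)D\sqrt V+2D\max_{k\in B}\|y_k-x_k\|.\end{aligned}$$

As $\|v\|=R(x_N)$ and $\mu\ge1$, Lemma 3 gives (14). $\square$

Averaging can increase the residual, so the monotonicity of residuals used for the proximal point algorithm is unavailable. The following estimate replaces it. It puts no restriction on $\sum_{k=N}^K\tau_k$.

**Lemma 5.** *There are a constant $M$ and a sequence $\delta_N\to0$ such that, for all large $N$ and all $K\ge N$,*

$$R(x_{K+1})\le(\mu+2)R(x_N)+M\sum_{k=N}^K\psi(\tau_k)+\delta_N.$$

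**Proof.** Let $N$ be so large that $\tau_N\le1$ and $\tau_NL\le1/2$. Put $p=J_1x_N$, $v=x_N-p$ and $\eta=\|v\|=R(x_N)\le D$. Let $q$ be the curve of Proposition 2. For $t\in\mathbb R$, define

$$\Phi(x,t):=\|x-q(t_+)\|+\eta t_-,\qquad t_\pm:=\max\{\pm t,0\}.$$

This function is convex and $1$-Lipschitz in $x$, and $\eta$-Lipschitz in $t$. We first claim that

$$\Phi(J_\tau z,t)\le\int_0^\infty \exp(-r)\,\Phi(z,t-\tau r)\,dr. \tag{16}$$

Let $x=J_\tau z$ and $g=\Phi(x,\cdot)$. For almost every $t>0$ with $x\ne q(t)$, monotonicity gives

$$\tau g'(t)=\frac{\langle-\tau q'(t),x-q(t)\rangle}{\|x-q(t)\|}\le\frac{\langle z-x,x-q(t)\rangle}{\|x-q(t)\|}\le\Phi(z,t)-g(t).$$

If $x=q(t)$ and $g'(t)$ exists, then $g(t)=g'(t)=0$. For $t<0$, we have $g'(t)=-\eta$, and $\|x-p\|\le\|z-p\|+\tau\eta$ because $p=J_\tau(p+\tau v)$. Thus $g+\tau g'\le\Phi(z,\cdot)$ almost everywhere on $\mathbb R$. Multiplying by $\exp(t/\tau)$ and integrating from $-\infty$ proves (16).

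Now apply Lemma 2 with $s_k=\tau_k$ and $\chi(t)=\sqrt{1+t^2}$. For all $j$, all $t$ and all $\theta\ge0$,

$$\Phi(x_j,t)\le D+\eta t_-\le D+\eta\chi(t-\theta). \tag{17}$$

Therefore the numbers

$$W_j:=\sup_{t\in\mathbb R}\big[\Phi(x_j,t)-\eta\chi(t-\theta_j)\big]_+$$

are finite. For $j\le N$, we have $\theta_j=0$ and $\Phi(x_j,t)\le\|x_j-p\|+\eta|t|$. Hence $W_j\le\|x_j-p\|$ for these $j$, and

$$\hat W_N\le\mu\eta+\kappa_N.$$

Let $N\le k\le K$. We bound $\Phi(x_{k+1-\ell},t)$ through $W_{k+1-\ell}$ when $\ell\notin E_k$, and through (17) with $\theta=\theta_{k+1}-h_{k,\ell}$ when $\ell\in E_k$. Convexity and Lemma 2(a),(b) give

$$\begin{aligned}\Phi(\bar x_k,t)&\le\eta\sum_\ell f_\ell\chi(t-\theta_{k+1}+h_{k,\ell})+\bar W_k+De_k\\&\le\eta\chi(t-\theta_{k+1}+\tau_k)+\bar W_k+2De_k.\end{aligned}$$

The standard exponential distribution has mean and variance one, so Taylor's formula gives

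$$\int_0^\infty \exp(-r)\,\chi(t+\tau_k-\tau_kr)\,dr\le\chi(t)+\tau_k^2/2.$$

Combining these bounds with (16), (7) and $\tau_k^2\le e_k$, we find

$$W_{k+1}\le\bar W_k+3De_k+4L\tau_k\|d_k\|\le\bar W_k+(3D+2L)e_k+2L\|d_k\|^2.$$

Sum over $k$, using (11) and Lemma 2(c). With $M=3f_1^{-2}(3D+2L)$, this yields

$$W_{K+1}\le\hat W_{K+1}\le\mu\eta+M\sum_{k=N}^K\psi(\tau_k)+\delta_N,$$

where $\delta_N:=\kappa_N+M\beta(\tau_N)+2L\sum_{k\ge N}\|d_k\|^2\to0$.

Taking $t=\theta_{K+1}$ in the definition of $W_{K+1}$ gives $\|x_{K+1}-q(\theta_{K+1})\|\le\eta+W_{K+1}$. Since $R(q(\theta_{K+1}))\le\eta$ and $R$ is $1$-Lipschitz, the lemma follows. $\square$

We can now prove the main result.

**Theorem 1.** *Let the matrix be (10), with nonincreasing weights of finite mean, and let the positive step sizes be nonincreasing and tend to zero.*

*(i) If (3) holds, then for every problem (1) we have $R(\bar x_k)\to0$, and $\bar x_k$ converges weakly to a solution.*

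*(ii) If (3) fails, then for every sufficiently small $\omega>0$, the rotation problem has $|\bar x_k|\ge1/2$ for all $k$.*

*Thus the step sizes are admissible if and only if (3) holds.*

**Proof.** If (3) fails, dominated convergence gives $\sum_k\psi(\omega\tau_k)+\beta(\omega\tau_1)\to0$ as $\omega\downarrow0$. So (ii) follows from Proposition 4.

Assume (3), and fix $\varepsilon>0$. For $n\ge2$, the set $\{j:2^{-n-1}<\tau_j\le2^{-n}\}$ is a finite integer interval. Split it into blocks of length $2^n$ and a remainder of fewer than $2^n$ indices. Call one of these blocks *flat* if $V(B)\le\varepsilon^4$. Let $Z$ be the set of indices that belong to no flat block. We claim that

$$\sum_{j\in Z}\psi(\tau_j)<\infty. \tag{18}$$

Only finitely many indices have $\tau_j>1/4$. The remainders contribute at most $4\mu$, by (12). The blocks that are not flat contribute at most $68\varepsilon^{-4}\sum_i\mathcal E_i$, by (13). This proves (18). In view of (3), there are infinitely many flat blocks.

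For large $K$, take the last flat block contained in $[1,K]$, and let $N=N(K)$ minimize $R(x_j)$ on it. Then $N(K)\to\infty$, and (14) gives

$$\limsup_{K\to\infty}R(x_{N(K)})\le\sqrt{20\mu D}\,\varepsilon.$$

The interval $[N,K]$ is covered by $Z\cap[N,\infty)$ and at most two flat blocks. A block of length $m$ contributes at most $m\psi(1/m)$ to $\sum\psi(\tau_j)$. The lengths of these blocks tend to infinity with $K$, so (12) and (18) give $\sum_{j=N}^K\psi(\tau_j)\to0$. By Lemma 5,

$$\limsup_{K\to\infty}R(x_{K+1})\le(\mu+2)\sqrt{20\mu D}\,\varepsilon.$$

Since $\varepsilon$ is arbitrary, $R(x_k)\to0$. Lemma 3 and Proposition 1 complete the proof. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $\sum_\ell\ell^2f_\ell<\infty$, then the step sizes are admissible if and only if $\sum_k\tau_k^2=\infty$. This covers the identity matrix and the geometric weights of [3].*

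*(ii) The step sizes $\tau_k=ck^{-a}$, with $a,c>0$, are admissible if and only if either $a\le1/2$, or $1/2<a<1$ and $\sum_\ell\ell^{1/a}f_\ell=\infty$.*

**Proof.** Part (i) follows from $s^2\le\psi(s)\le s^2\sum_\ell\ell^2f_\ell$ on $[0,1]$. The first of these inequalities also settles the case $a\le1/2$. For $a>1/2$, splitting the sum at $k=\ell^{1/a}$ gives

$$\sum_k\min\{1,c^2\ell^2k^{-2a}\}\asymp\ell^{1/a},$$

with constants depending only on $a$ and $c$. If $a\ge1$, then $\sum_\ell\ell^{1/a}f_\ell\le\mu<\infty$. $\square$

**Example 1.** For $1<p<2$, let $f_\ell=\ell^{-p}-(\ell+1)^{-p}$. These weights are decreasing and have finite mean, so their matrix is M-concentrating. Since $\psi(s)\asymp s^p$ on $(0,1]$, nonincreasing vanishing step sizes are admissible exactly when $\sum_k\tau_k^p=\infty$. For instance, $\tau_k=k^{-3/4}$ is admissible when $p=4/3$, but it is inadmissible for every choice of geometric weights.

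## 4. Results for Arbitrary Averaging Matrices

Example 1 approaches the condition $\sum_k\tau_k=\infty$ without reaching it. This condition is attained if the matrix may depend on the step sizes.

**Theorem 2.** *Positive step sizes $\tau_k\to0$ are admissible for some averaging matrix if and only if $\sum_k\tau_k=\infty$. In that case, the matrix can be chosen M-concentrating.*

**Proof.** Suppose that $\sum_k\tau_k<\infty$. For small $\omega$, the rotation problem has $|x_k|\le1$ and $|d_k|\le3\omega\tau_k$, by (6). Induction gives $|\bar x_k-1|\le3\omega\sum_j\tau_j\le1/2$, whatever the matrix.

Now suppose that $\sum_k\tau_k=\infty$. Put $k_0=1$. Let $k_{n+1}$ be the least integer such that $I_n=\{k_n,\dots,k_{n+1}-1\}$ satisfies $S_n:=\sum_{j\in I_n}\tau_j\ge1$. Define the matrix by

$$\bar x_{k_{n+1}}=\frac12x_{k_{n+1}}+\frac1{2S_n}\sum_{j\in I_n}\tau_jx_{j+1},\qquad\bar x_k=x_k\ \text{ for all other }k.$$

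Each column has finitely many nonzero entries, so the matrix is averaging.

Let $\varphi$ be a nonnegative sequence satisfying (4). Put $a_n=\bar\varphi_{k_n}$ and $b_n=\sum_{j\in I_n}\varepsilon_j$. Then

$$\varphi_{k_{n+1}}-b_n\le\varphi_{j+1}\le a_n+b_n\qquad(j\in I_n).$$

Hence $a_{n+1}\le a_n+b_n$, so $a_n$ converges. We also have $\varphi_{k_{n+1}}\ge2a_{n+1}-a_n-b_n$. Thus $\varphi_k$ converges, and the matrix is M-concentrating.

Consider any problem (1). By (9), $\|x_k-u\|$ converges for every solution $u$, and the terms subtracted in (9) tend to zero. Writing $z_n=\bar x_{k_n}$ and using (7), we obtain

$$y_k-x_{k+1}\to0,\qquad x_{k_{n+1}}-z_{n+1}\to0,\qquad\sum_{j\in I_n}\tau_j\|x_{j+1}-z_{n+1}\|^2\to0. \tag{19}$$

For large $n$, all step sizes in $I_n$ are at most $1/3$, and $S_n\le2$. The indices $j\in I_n$ with $\sum_{i\in I_n,\,i>j}\tau_i\ge1/3$ then have step sizes summing to at least $1/3$. By (19), we can choose $j_n$ among them with $x_{j_n+1}-z_{n+1}\to0$.

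Put $p_n=J_1z_{n+1}$ and $v_n=z_{n+1}-p_n$. Summing (8) gives

$$2\sum_{j\in I_n,\,j>j_n}\tau_j\langle v_n,y_j-p_n\rangle\le\|x_{j_n+1}-p_n\|^2-\|x_{k_{n+1}}-p_n\|^2\to0.$$

By (19), the left side is at least $\frac23\|v_n\|^2-o(1)$. Hence $v_n\to0$.

Finally, summing (8) from the start of $I_{n+1}$ gives

$$\max_{j\in I_{n+1}}\|x_{j+1}-p_n\|^2\le\|v_n\|^2+O(\|v_n\|)\to0.$$

Since $R(p_n)\le\|v_n\|$, we get $R(x_k)\to0$. By Proposition 1, $x_k$ converges weakly to a solution, and therefore so does $\bar x_k$. $\square$

The dependence of the matrix on the step sizes cannot be removed, even outside the M-concentrating class.

**Theorem 3.** *For every averaging matrix, there are positive nonincreasing step sizes with $\tau_k\to0$ and $\sum_k\tau_k=\infty$, and a rotation problem, such that $\limsup_k|\bar x_k|\ge1/2$.*

**Proof.** Consider the Markov chain that moves from $l\ge1$ to $j-1$ with probability $\alpha_{l,j}$ and stops at $0$. Start it at $k$. Let $X_j=1$ if $1\le j<k$ and the chain visits $j$, and let $X_j=0$ otherwise. Denote the law of $(X_j)_{j\ge1}$ by $\mathbb P_k$. By induction on $k$, the rotation problem has

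$$\bar x_k=\mathbb E_k\prod_{j:\,X_j=1}\lambda(\omega\tau_j). \tag{20}$$

Let $\mathbb P$ be the weak limit of a subsequence of $\{\mathbb P_k\}$ on the compact space $\{0,1\}^{\mathbb N}$. The Markov property passes to the limit on cylinder sets. Thus, under $\mathbb P$, given $X_j=1$ and $(X_i)_{i>j}$, the vector $(X_i)_{i<j}$ is distributed as under $\mathbb P_j$.

Let $G$ be the event that $X_j=1$ infinitely often. Put $\gamma=\mathbb P(G)$ if this number is positive, and $\gamma=1$ otherwise. Fix $\omega=\gamma/16$.

The variables $U_m=m^{-1}\sum_{j\le m}X_j$ take values in $[0,1]$, so a subsequence converges weakly in $L^2(\mathbb P)$ to some $U$ with $0\le U\le1$. For each $N$, the variable $U$ is almost surely a function of $(X_j)_{j\ge N}$. If $\mathbb P(G)=0$, then $U=0$.

Starting from $k_0=1$, we choose integers $m_1,k_1,m_2,k_2,\dots$ in turn. At stage $n$, weak convergence allows us to take $m_n\ge4^nk_{n-1}$ such that $Y_n:=U_{m_n}-U$ satisfies

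$$|\mathbb E(Y_lY_n)|\le2^{-n}\qquad(l<n).$$

Define

$$\tau_j^{(n)}=\sum_{l\le n}\frac{\mathbf 1_{\{j\le m_l\}}}{l\,m_l},\qquad H_n=\sum_{l\le n}\frac1l.$$

The $\ell^2$ norm of $\tau^{(n)}$ is at most $\sum_lm_l^{-1/2}\le1$. Furthermore,

$$\sum_j\tau_j^{(n)}X_j=H_nU+\sum_{l\le n}\frac{Y_l}l,\qquad\mathbb E\Big(\sum_{l\le n}\frac{Y_l}l\Big)^2\le\sum_{l\ge1}\frac1{l^2}+2\sum_{l\ge2}2^{-l}\le4.$$

Let $\Pi_n$ and $\bar x_k^{(n)}$ be the product and the expectation in (20) for the step sizes $\tau^{(n)}$. By (6),

$$\mathbb E\big|\Pi_n\exp(\mathrm i\omega H_nU)-1\big|\le2\omega^2+2\omega\le\gamma/4. \tag{21}$$

We claim that $|\bar x_k^{(n)}|\ge2/3$ for arbitrarily large $k$. If $\mathbb P(G)=0$, then (21) gives $|\mathbb E\Pi_n|\ge3/4$, and a subsequence of $\bar x_k^{(n)}$ tends to $\mathbb E\Pi_n$.

If $\mathbb P(G)>0$, take any $N>m_n$. On $G$, let $j^*$ be the least $j\ge N$ with $X_j=1$. The Markov property gives $\mathbb E[\Pi_n\mid(X_j)_{j\ge N}]=\bar x_{j^*}^{(n)}$ on $G$. By (21),

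$$\mathbb E\big[|\bar x_{j^*}^{(n)}|\mathbf 1_G\big]\ge\big|\mathbb E[\Pi_n\exp(\mathrm i\omega H_nU)\mathbf 1_G]\big|\ge\tfrac34\mathbb P(G).$$

This proves the claim. Choose $k_n>k_{n-1}$ with $|\bar x_{k_n}^{(n)}|\ge2/3$, which completes stage $n$.

Let $\tau_j=\lim_n\tau_j^{(n)}$. These numbers lie in $(0,1]$, are nonincreasing, and tend to zero. Their sum is $\sum_l1/l=\infty$. By (6) and (20),

$$|\bar x_{k_n}-\bar x_{k_n}^{(n)}|\le3\omega k_n\sum_{l>n}m_l^{-1}\le\omega\le1/16.$$

Hence $|\bar x_{k_n}|\ge1/2$ for every $n$. $\square$

**Remark 2.** Theorems 1–3 also hold for the iteration $x_{k+1}=J_{\tau_k}\bar x_k$, where $A$ ranges over all maximally monotone operators with a zero. Indeed, the proofs use the algorithm only through (6)–(8). For this iteration, (7) and (8) hold with $y_k=x_{k+1}$ and $L=0$, and (6) holds with $\lambda(s)=1/(1+\mathrm is)$. The case $f_1=1$ of Theorem 1 then recovers the Brézis–Lions condition for nonincreasing vanishing step sizes.

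## 5. Some Concluding Remarks

For stationary M-concentrating matrices with nonincreasing weights, we determined which nonincreasing vanishing step sizes make the mean extragradient method converge on all problems (1). Within this class, the threshold $\sum_k\tau_k^2=\infty$ can be lowered only if the age distribution has an infinite second moment. Two questions are left open.

(i) Lemmas 2 and 4 use the monotonicity of the step sizes and of the weights. We do not have an explicit criterion without these assumptions.

(ii) For the weights of Example 1, Proposition 4 applies with $\omega=c\big(\sum_{k\le K}\tau_k^p\big)^{-1/p}$ and a small constant $c=c(p)$. It gives a rotation problem with $|F(\bar x_k)|\ge\omega/2$ for all $k\le K$. We have not proved a matching upper bound on the rate of convergence.
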